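\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\Large Bounding the VC Dimension of Fr\'echet Balls by Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cheng and Huang and of
Br\"uning and Driemel. Consider the polygonal curves of $m$ vertices in Euclidean
space $\real^d$, and take as ranges the Fr\'echet balls of all radii centered at
curves of $k$ vertices, where $k,m\geq 2$. The theorem says that this range space
has VC dimension $O(dk\log(km))$, and that the same is true for the weak
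Fr\'echet distance. Earlier proofs reduce the distance to geometric predicates
and then translate the predicates into polynomials. We instead round a matching,
at no extra cost, to parameter values that are roots of linear functions. The
polynomials can then be written down directly, with no square roots and no case
analysis. One argument covers both distances and gives the explicit bound
$16(dk+1)\log_2(km)$.
\end{abstract}

\section{Introduction.}

The Fr\'echet distance compares two curves while respecting the order of the
points along them. The VC dimension of its metric balls governs how large a
random sample of curves must be for tasks such as approximate range counting and
classification~\cite{DNPP}.

Throughout, $d\geq 1$ and $k,m\geq 2$ are integers, and $\norm{\cdot}$ is the
Euclidean norm. Write $\mathbb{X}_m^d$ for the set of polygonal curves in
$\real^d$ with $m$ vertices, which need not be distinct. We regard
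$\tau\in\mathbb{X}_m^d$ as a map $[1,m]\to\real^d$ that sends $i$ to the $i$-th
vertex and is affine between consecutive integers. A \emph{matching} of
$\sigma\in\mathbb{X}_k^d$ and $\tau\in\mathbb{X}_m^d$ is a continuous path
$\pi:[0,1]\to[1,k]\times[1,m]$ from $(1,1)$ to $(k,m)$. It is \emph{monotone} if
both coordinates are non-decreasing, and its \emph{cost} is the maximum along the
path of
\[
h(x,y)=\norm{\sigma(x)-\tau(y)}.
\]
The \emph{Fr\'echet distance} $d_F(\sigma,\tau)$ is the infimum of the costs of
the monotone matchings. The \emph{weak Fr\'echet distance}
$\hat d_F(\sigma,\tau)$ is the infimum over all matchings.

Let $\mathcal{R}_{k,m}^d$ consist of the balls
$\{\tau\in\mathbb{X}_m^d: d_F(\sigma,\tau)\leq r\}$ with
$\sigma\in\mathbb{X}_k^d$ and $r\geq 0$, and define $\hat{\mathcal{R}}_{k,m}^d$
from $\hat d_F$ in the same way. A finite set $T\subset\mathbb{X}_m^d$ is
\emph{shattered} if each of its subsets is the intersection of $T$ with a ball.
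The \emph{VC dimension} is the largest size of a shattered set.

\subsection{Previous work.}

\noindent{\bf VC dimension.}
Driemel~et~al.~\cite{DNPP} proved upper bounds of $O(d^2k^2\log(dkm))$ for $d_F$
and $O(d^2k\log(dkm))$ for $\hat d_F$, and a lower bound of
$\Omega(\max\{dk\log k,\log(dm)\})$ for $d\geq 4$. Cheng and Huang~\cite{CH} and,
independently, Br\"uning and Driemel~\cite{BD} lowered both upper bounds to
$O(dk\log(km))$; see also their joint paper~\cite{BCDH}.

These proofs have three stages. The first is a lemma of Afshani and
Driemel~\cite{AD}, with a variant for $\hat d_F$ in~\cite{DNPP}, which says that
six kinds of geometric predicates determine whether $d_F(\sigma,\tau)\leq r$. The
second expresses each predicate through signs of polynomials. The predicates for
monotonicity concern the intervals in which balls of radius $r$ meet a line. The
endpoints of these intervals involve square roots, which are removed
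in~\cite{CH} by distinguishing cases and squaring. The third stage counts sign
condition vectors, following Goldberg and Jerrum~\cite{GJ}.

\vspace{6pt}

\noindent{\bf Discretizing the Fr\'echet distance.}
Alt and Godau~\cite{AG} introduced the grid of cells that we use and exploited
convexity within a cell. They also observed that the distance is realized at a
vertex, at the projection of a vertex onto an edge, or at the point where an edge
crosses the bisector of two vertices. Har-Peled~et~al.~\cite{HRR} search a graph
built on the projections, and noted that this gives the exact distance once the
edges are subdivided at the bisector points. Conradi~et~al.~\cite{CHR} developed
that observation into an exact algorithm. Our marks are these same three kinds of
points, and Corollary~\ref{cor:marked} is a form of the same observation.

\subsection{Our results.}

We reprove the $O(dk\log(km))$ bound for $d_F$ and $\hat d_F$, for all $d\geq 1$
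and $k,m\geq 2$ (Theorem~\ref{thm:vc}). What we add to the work above is a direct
rounding proof of the discretization, and its use in place of the first two
stages of the earlier proofs.

\vspace{6pt}

\emph{Rounding.} We place marks on each edge so that, between two consecutive
marks, the distances to the vertices of the other curve are monotone and keep
their order. All points of such a gap that are matched to vertices can then be
moved to a single end of the gap, namely the end preferred by the farthest of
those vertices.

\vspace{6pt}

\emph{Polynomials.} A mark does not depend on $r$, and it is the root of a linear
function. Comparing two marks, or comparing the distance at a mark with $r$, only
requires clearing a denominator. The two curves are treated alike, the two
distances are treated alike, and degenerate curves need no separate argument.

\vspace{6pt}

The third stage is unchanged, and the classical bound on sign condition vectors
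that it uses is our only external tool. The appendix proves that bound from
calculus and linear algebra; a reader who accepts it needs only
Sections~\ref{sec:char} and~\ref{sec:vc}. We do not revisit the algorithms and
data structures that are also given in~\cite{CH}.

\section{Background result on sign conditions.}

The \emph{sign condition vector} of real polynomials $f_1,\ldots,f_s$ at a point
$\nu\in\real^N$ is
$(\operatorname{sign}f_1(\nu),\ldots,\operatorname{sign}f_s(\nu))\in\{-1,0,+1\}^s$.
The following bound is due to Warren~\cite{Warren} for vectors without zeros. It
was extended to all vectors in~\cite{GJ,PR}.

\begin{theorem}[\cite{GJ,PR,Warren}]\label{thm:signs}
Let $s\geq N\geq 1$ and $D\geq 1$. Any $s$ real polynomials of degree at most $D$
in $N$ variables have at most $(33Ds/N)^N$ distinct sign condition vectors on
$\real^N$.
\end{theorem}

\section{Characterizing Fr\'echet distance with marks.}\label{sec:char}

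Let $\sigma\in\mathbb{X}_k^d$ and $\tau\in\mathbb{X}_m^d$. We replace matchings
by finite chains, round the chains to marks, and describe the marks by
polynomials.

\vspace{6pt}

\noindent{\bf Chains.}
A \emph{cell} is a square $[j,j+1]\times[i,i+1]$ in $[1,k]\times[1,m]$ with $i$
and $j$ integers. On a cell, $h$ is the norm of an affine map and is therefore
convex. A \emph{chain} is a finite sequence of points from $(1,1)$ to $(k,m)$ in
which every point has at least one integer coordinate and every two consecutive
points share a cell. Thus each point of a chain pairs a vertex of one curve with
a point of the other. The chain is \emph{monotone} if both coordinates are
non-decreasing, and its \emph{cost} is the largest value of $h$ at its points.

\begin{lemma}\label{lem:chain}
$\hat d_F(\sigma,\tau)$ is the infimum of the costs of all chains, and
$d_F(\sigma,\tau)$ is the infimum of the costs of the monotone chains.
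\end{lemma}

\begin{proof}
Joining the consecutive points of a chain by segments gives a matching, which has
the same cost by convexity.

Conversely, take a matching $\pi$ and set $t_0=0$. While $t_l<1$, let $t_{l+1}$
be the last time at which $\pi$ lies in a cell that contains $\pi(t_l)$. These
cells form a closed neighborhood of $\pi(t_l)$ in the rectangle, so $t_{l+1}$
exists and exceeds $t_l$. Each step leaves a cell for good, so the process ends.
The point $\pi(t_{l+1})$ is $(k,m)$ or a point where $\pi$ leaves a cell, so it
has an integer coordinate. Hence the points $\pi(t_l)$ form a chain that costs no
more than $\pi$.

Both constructions preserve monotonicity.
\end{proof}

\noindent{\bf Marks.}
Take an edge of either curve, with parameter interval $[j,j+1]$. Let
$p:\real\to\real^d$ be the affine map that agrees with the curve on this
interval. For each vertex $u$ of the other curve, put
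\[
q_u(t)=\norm{p(t)-u}^2=At^2+B_ut+C_u ,
\]
and note that $A$ does not depend on $u$. The \emph{list} of the edge consists of
the functions
\[
t-j,\qquad t-(j+1),\qquad q_u'(t),\qquad q_u(t)-q_v(t),
\]
with one entry $q'_u$ for each vertex $u$ of the other curve and one entry
$q_u-q_v$ for each pair of its vertices. (Vertices are distinguished by their
indices, even if they coincide.) Every entry has the form $\beta t-\alpha$. If
$\beta\neq 0$ and $\alpha/\beta\in[j,j+1]$, we call $\alpha/\beta$ a \emph{mark}
of the curve that owns the edge.

Each curve has finitely many marks, and they include all of its integer
parameters. A \emph{gap} is an open interval between two consecutive marks of a
curve. A chain is \emph{marked} if, in each of its points $(x,y)$, $x$ is a mark
of $\sigma$ and $y$ is a mark of $\tau$.

\begin{lemma}\label{lem:round}
Every chain can be turned into a marked chain of no greater cost. If the chain is
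monotone, it stays monotone.
\end{lemma}

\begin{proof}
Let $G$ be a gap of $\sigma$ that contains the first coordinate of some point of
the chain. It lies within one edge, and every entry in the list of that edge has
constant sign on $G$. So, on the closure $\overline G$, each $q_u$ is monotone,
and of any two functions $q_u$ and $q_v$, one is everywhere at least the other.

Since $G$ contains no integer, each point $(x,y)$ of the chain with $x\in G$
pairs $x$ with a vertex $\tau(y)$. Among these vertices, choose $u$ so that $q_u$
is the largest on $\overline G$, and let $x_0\in G$ be paired with $u$. Let $g$
be an endpoint of $G$ at which $q_u$ attains its minimum over $\overline G$.
Replace every first coordinate in $G$ by $g$. For each vertex $v$ involved,
\[
q_v(g)\;\leq\; q_u(g)\;\leq\; q_u(x_0),
\]
so the cost does not increase. The map that sends $G$ to $g$ and fixes the rest
of $[1,k]$ is non-decreasing and fixes the integers. It therefore takes chains to
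chains and monotone chains to monotone chains.

Do this for each gap of $\sigma$ in turn, and then symmetrically for $\tau$.
\end{proof}

Marked chains have only finitely many possible costs, so the infima in
Lemma~\ref{lem:chain} are attained.

\begin{corollary}\label{cor:marked}
$\hat d_F(\sigma,\tau)\leq r$ if and only if some marked chain has cost at most
$r$. Likewise, $d_F(\sigma,\tau)\leq r$ if and only if some monotone marked chain
has cost at most $r$.
\end{corollary}

\noindent{\bf Polynomials.}
Now fix $\tau$, and let $r$ and the $dk$ vertex coordinates of $\sigma$ be
variables. For an edge of either curve, the coefficients $A$, $B_u$, and $C_u$
are polynomials of degree at most 2 in these variables. The same then holds for
$\alpha$ and $\beta$ in every entry $\beta t-\alpha$. Let $\mathcal{P}_\tau$
contain the following polynomials for every edge of either curve:
\begin{itemize}
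\item[(i)] $\beta$, for each entry $\beta t-\alpha$ of its list;
\item[(ii)] $\alpha_1\beta_2-\alpha_2\beta_1$, for each pair of entries
$\beta_1t-\alpha_1$ and $\beta_2t-\alpha_2$;
\item[(iii)] $A\alpha^2+B_u\alpha\beta+(C_u-r^2)\beta^2$, for each entry
$\beta t-\alpha$ and each vertex $u$ of the other curve.
\end{itemize}
All of them have degree at most 6. An edge of $\sigma$ has
$\lambda=2+m+\binom m2\leq 2m^2$ entries, so it contributes
$\lambda+\binom\lambda2+\lambda m\leq 4m^4$ polynomials. Symmetrically, an edge
of $\tau$ contributes at most $4k^4$. As $k,m\geq 2$, we get
$|\mathcal{P}_\tau|\leq 4km^4+4mk^4\leq (km)^4$.

\begin{lemma}\label{lem:sign}
For $r\geq 0$, the sign condition vector of $\mathcal{P}_\tau$ at $(\sigma,r)$
determines whether $d_F(\sigma,\tau)\leq r$ and whether
$\hat d_F(\sigma,\tau)\leq r$.
\end{lemma}

\begin{proof}
Suppose that $(\sigma,r)$ and $(\tilde\sigma,\tilde r)$, with
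$r,\tilde r\geq 0$, have the same vector. For each edge, the signs of~(i) tell
which entries have $\beta\neq 0$. Together with the signs of~(ii), they give the
order, with ties, of the roots $\alpha/\beta$ of those entries. Among these roots
are $j$ and $j+1$. So sending each mark for $(\sigma,\tau)$ to the root of the
same entry for $(\tilde\sigma,\tau)$ defines, on each of the two curves, an
increasing bijection of marks that fixes the integers. These bijections take
marked chains to marked chains and preserve monotonicity.

A point of a marked chain pairs a mark $\alpha/\beta$ with a vertex $u$. The
corresponding polynomial~(iii) equals $\beta^2\bigl(q_u(\alpha/\beta)-r^2\bigr)$,
so its sign tells whether $h\leq r$ at that point. Hence a marked chain costs at
most $r$ exactly when its image costs at most $\tilde r$. Now apply
Corollary~\ref{cor:marked}.
\end{proof}

\section{Application to VC dimension.}\label{sec:vc}

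Suppose that a set $T$ of $n$ curves is shattered by $\mathcal{R}_{k,m}^d$ or by
$\hat{\mathcal{R}}_{k,m}^d$. Put $N=dk+1$ and $z=n/N$. We claim that
$z\leq 16\log_2(km)$. This is clear if $z\leq 4$, so assume that $z>4$.

Collect the polynomials of $\mathcal{P}_\tau$ for all $\tau\in T$, repeating some
if necessary so that there are exactly $s=n(km)^4$ of them. They have $N\leq s$
variables and degree at most 6. By Lemma~\ref{lem:sign}, their sign condition
vector at $(\sigma,r)$ determines which curves of $T$ lie in the ball with center
$\sigma$ and radius $r$. All $2^n$ subsets occur, so Theorem~\ref{thm:signs}
gives $2^n\leq(198s/N)^N$. Take $N$-th roots, and use $198\leq(km)^4$ and
$z\leq 2^{z/2}$:
\[
2^z\;\leq\;198\,(km)^4z\;\leq\;(km)^8\,2^{z/2}.
\]
The claim follows, and with it the main theorem.

\begin{theorem}\label{thm:vc}
For all $d\geq 1$ and $k,m\geq 2$, the range spaces
$(\mathbb{X}_m^d,\mathcal{R}_{k,m}^d)$ and
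$(\mathbb{X}_m^d,\hat{\mathcal{R}}_{k,m}^d)$ have VC dimension at most
$16(dk+1)\log_2(km)=O(dk\log(km))$.
\end{theorem}

\section{Conclusion.}

After rounding, the continuous distances behave like the discrete Fr\'echet
distance: they depend only on the order of finitely many points along the curves
and on which of these points lie within distance $r$ of which vertices. This
description takes up to $(km)^4$ polynomials per curve, against the
$O(km(k+m))$ of~\cite{CH}. Their number enters the bound only through its
logarithm, so the simplification costs no more than a constant factor.

\appendix

\section{An elementary proof of Theorem~\ref{thm:signs}.}

This appendix is included only to make the paper self-contained, and its
ingredients are standard. Perturbing to general position goes back to
Warren~\cite{Warren}. Adding a sum of high even powers to control critical points
is a device of the critical point method~\cite{BPR}. The squared distance below
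is the quadratic penalty familiar from optimization.

\vspace{6pt}

\noindent{\bf General position.}
Write $f=(f_1,\ldots,f_s)$. For each sign condition vector $S$ that occurs, fix a
point $y_S$ at which it occurs. Choose $c_1,\ldots,c_s>0$ so small that
$2c_i\leq|f_i(y_S)|$ whenever $f_i(y_S)\neq 0$. Call the $4s$ polynomials
$f_i\pm c_i$ and $f_i\pm 2c_i$ the \emph{shifts}. Two shifts of the same $f_i$
have no common zero, and the image of a polynomial map $\real^N\to\real^{N+1}$
has measure zero. So we may choose the $c_i$ such that no $N+1$ shifts have a
common zero.

Let $H(x)=\sum_{j=1}^N x_j^{2D+2}$, and take $M>0$ such that the compact set
$K=\{x:H(x)\leq M\}$ contains every $y_S$. By compactness there is a $\delta$
with $0<\delta<\frac12\min_i c_i$ such that, at each point of $K$, at most $N$
shifts have absolute value at most $\delta$. Put $\eps=\delta^2/M$.

\vspace{6pt}

\noindent{\bf One critical point per vector.}
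Let $Q_S\subset\real^s$ be the box whose $i$-th side is $(-\infty,-2c_i]$,
$[-c_i,c_i]$, or $[2c_i,\infty)$ according as $S_i$ is $-1$, $0$, or $+1$. Then
$f(y_S)\in Q_S$. The function
\[
\Phi_S(x)=\eps H(x)+\operatorname{dist}(f(x),Q_S)^2
\]
tends to infinity with $\norm{x}$, so it has a minimizer $x_S\in\real^N$. From
$\Phi_S(x_S)\leq\Phi_S(y_S)\leq\delta^2$ we get $x_S\in K$ and
$\operatorname{dist}(f(x_S),Q_S)\leq\delta$. Distinct boxes are more than
$2\delta$ apart, so the points $x_S$ are distinct.

The squared distance from $f(x)$ to $Q_S$ is the sum over $i$ of the squared
distance from $f_i(x)$ to the $i$-th side. Each term is a $C^1$ function of $x$.
A term that vanishes at $x_S$ has zero gradient there. Any other term agrees near
$x_S$ with $g^2$ for a shift $g$ with $|g(x_S)|\leq\delta$. Hence $x_S$ is a
critical point of the polynomial
\[
\Psi_I=\eps H+\sum_{g\in I}g^2
\]
for some set $I$ of at most $N$ shifts. The number of such sets is at most
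$\sum_{l\leq N}\binom{4s}{l}\leq(4es/N)^N$.

\vspace{6pt}

\noindent{\bf Counting critical points.}
Fix $I$, and let $Z$ be a finite set of critical points of $\Psi_I$. For each
$j$, the equation $\partial\Psi_I/\partial x_j=0$ says that $x_j^{2D+1}$ agrees
on $Z$ with a polynomial of degree at most $2D-1$. Substituting this into a
monomial divisible by $x_j^{2D+1}$ lowers its total degree. By induction on the
degree, every polynomial agrees on $Z$ with a linear combination of the
$(2D+1)^N$ monomials in which no exponent exceeds $2D$. Every real function on
the finite set $Z$ is the restriction of a polynomial, so $|Z|\leq(2D+1)^N$.

The number of sign condition vectors is therefore at most
$\bigl(4e(2D+1)s/N\bigr)^N\leq(33Ds/N)^N$. \qed

\end{document}
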